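# Local Connectivity and the Estimation of Link Strengths in Ultra-Large Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The innovated estimator of Fan and Lv reaches the entrywise rate $\lambda=\{(\log p)/n\}^{1/2}$ for a precision matrix when all node degrees are small relative to $1/\lambda$. We show that, for the link strengths, degree can be replaced by local connectivity, the number of nodes needed to block the short indirect paths between two given nodes. This number never exceeds the degree, and it can stay bounded when the degrees are far larger than $n$. Our estimator uses $p$ Lasso regressions and never searches for a blocking set. Suppose that the eigenvalues lie in $[M^{-1},M]$, the degrees are at most $K$, and $t$ nodes block the indirect paths of length at most $\ell$ between any pair. For $p\ge n^3$, we prove that the minimax rate for the off-diagonal entries is
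$$\lambda+\min(1,t\lambda^2)+\min(1,K\lambda^2)\Big(\frac{M-1}{M+1}\Big)^{\ell}.$$
We also obtain graph recovery and confidence intervals without a degree bound, and determine which subgraph-closed families of graphs allow estimation from $O(\log p)$ observations.

*MSC subject classifications.* Primary 62H12; secondary 62C20, 62J07.

*Keywords.* Gaussian graphical model, precision matrix, Lasso, local separation, hubs, minimax rate.

## 1. Introduction

Networks in genomics, finance and the social sciences often have many more nodes than observations. In a Gaussian graphical model, the links of such a network are the nonzero off-diagonal entries of the precision matrix, and the values of these entries measure link strength. Most theory assumes that every node has few neighbors. Real networks, however, often contain hubs, and a hub may have many links that are too weak to be detected one at a time.

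Work on this problem goes back to [8]. One group of methods penalizes the likelihood [10], and another solves a regression or a linear program for each node [5, 16]. The innovated scalable efficient estimation (ISEE) of Fan and Lv [9] belongs to the second group. Let $K$ be the maximum degree. Their main theorems assume a bounded spectrum, a cone invertibility condition with exponent $\alpha\in[0,1/2]$, and $K^{1+\alpha}\lambda=o(1)$. They give the entrywise rate $K^\alpha\lambda$ for the initial estimator, the rate $\lambda$ after refinement or bias correction, and graph recovery when every link is strong enough.

The best possible rate in terms of $K$ is $\lambda+K\lambda^2$, which Ren, Sun, Zhang and Zhou [17] proved to be minimax when $p\ge K^\nu$ for some $\nu>2$. In ultra-large dimension, a better rate must therefore use a finer description of the graph than its maximum degree.

We show that the relevant quantity for a pair of nodes is the number of other nodes needed to cut the short indirect paths between them. If $T$ nodes suffice for all paths up to a length of order $\log n$, then a sample-split version of ISEE estimates every link strength with error $O(\lambda+T\lambda^2)$. No degree bound, cone condition or minimum signal strength is needed. One always has $T\le K$, and the gap can be arbitrarily large. Forests and outerplanar graphs have $T\le2$ whatever their degrees. So do most ultra-large random graphs, even when their average degree is a high power of $n$. Matching lower bounds show that the dependence on both the size of the cut and the length of the paths is optimal.

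Section 2 describes the estimator and relates it to earlier work. Section 3 states the upper and lower bounds, Section 4 gives two applications, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. Innovated estimation without a degree bound

### 2.1. Model setting

We observe $n$ independent copies of $x\sim N(0,\Sigma)$ in $\mathbb R^p$, with $p\ge2$. Write $\Omega=(\omega_{jk})=\Sigma^{-1}$. The graph $G$ has link set $E=\{\{j,k\}:j\ne k,\ \omega_{jk}\ne0\}$ and degrees $d_j$. The class $\mathcal G(M,K)$ of [9] consists of the matrices with spectrum in $[M^{-1},M]$ and $\max_jd_j\le K$.

Fix any $L\ge\log\max(p,n)$ and put $\lambda=(L/n)^{1/2}$. Our failure probabilities are $O(e^{-L})$, so the choice $L=\delta\log\max(p,n)$ covers the confidence levels in [9].

For a matrix $B$, let $\|B\|_\infty=\max_{j,k}|B_{jk}|$ and $\|B\|_{\rm off}=\max_{j\ne k}|B_{jk}|$. An unmarked norm is the Euclidean or the spectral norm. For a vector $v$, we obtain $v_S$ by setting the coordinates outside $S$ to zero.

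### 2.2. Local connectivity

Call a path *indirect* if it has at least two edges. For $j\ne k$ and $1\le\ell\le\infty$, let $t_{jk}(\ell)$ be the smallest size of a set of nodes, other than $j$ and $k$, that meets every indirect path from $j$ to $k$ of length at most $\ell$. Thus $t_{jk}(1)=0$, and a direct link between $j$ and $k$ plays no role. Such sets are essentially the local separators of Anandkumar, Tan, Huang and Willsky [1].

To see why they matter, let $\theta^j$ approximate the $j$th column of $\Omega$, so that $x^T\theta^j$ approximates the $j$th coordinate of the innovated vector $\Omega x$. Put $g^j=\Sigma\theta^j-e_j$. Direct expansion gives
$$\theta^j_k+\theta^k_j-(\theta^j)^T\Sigma\theta^k=\omega_{jk}-(g^j)^T\Omega g^k.\tag{1}$$
The usual analysis makes the last term small by estimating at least one of the two columns accurately. This is impossible when both nodes have many weak links. We show instead that, for the Lasso, $g^j$ decays geometrically with graph distance from $j$, and that little of it passes through a small separator. The last term of (1) can then be of order $\lambda^2$ even though $\|g^j\|$ and $\|g^k\|$ are both of order one.

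### 2.3. Estimation procedure

Take three disjoint subsamples of size $m=\lfloor n/3\rfloor$, with data matrices $X^{(1)},X^{(2)},X^{(3)}$, and write $\widehat\Sigma^{(i)}=m^{-1}(X^{(i)})^TX^{(i)}$. Let $A$ be a constant.

a) (*Nodewise regression*) For each $j$, compute
$$b^j\in\arg\min_{b:\ b_j=1}\Big\{\frac1{2m}\|X^{(1)}b\|^2+A\lambda\sum_{i\ne j}|b_i|\Big\}.\tag{2}$$

b) (*Scaling*) Put $\theta^j=b^j/(\widehat\Sigma^{(2)}b^j)_j$ and $\Theta=(\theta^1,\dots,\theta^p)$.

c) (*Link strengths*) The matrix $X^{(3)}\Theta$ plays the role of the innovated data. Form its sample covariance $\widehat\Psi=\Theta^T\widehat\Sigma^{(3)}\Theta$, and set
$$\widehat\Omega=\Theta+\Theta^T-\widehat\Psi.\tag{3}$$

d) (*Graph*) With $\widehat\sigma_{jk}^2=\widehat\Psi_{jj}\widehat\Psi_{kk}+\widehat\Psi_{jk}^2$, set
$$\widehat E=\big\{\{j,k\}:\ j\ne k,\ |\widehat\omega_{jk}|>3\widehat\sigma_{jk}(L/m)^{1/2}\big\}.$$

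The ingredients are familiar. Step a) comes from [16], the innovated data come from [9], and (3) is the de-sparsifying correction of [12] evaluated on fresh observations. Our contribution is the analysis.

### 2.4. Comparisons with existing methods

The entrywise results in [9, 12, 17] require the relevant columns of $\Omega$ to be sparse or approximately sparse. The bounds in [5] grow with the matrix $L_1$-norm of $\Omega$, which can be of order $K^{1/2}$. In linear regression, it is known that inference on a coefficient needs strong sparsity in only one of the two nuisance regressions [4, 13]; see also [21]. That phenomenon corresponds to the inequality $t_{jk}\le\min(d_j,d_k)$ below, whereas here both regressions may be dense. Fully dense models are treated in [15], but for $p$ proportional to $n$.

The closest earlier work is [1], which selects the graph under local separation. It assumes walk-summability and a minimum link strength, and it searches over all conditioning sets of size $t$, at a cost of order $p^{t+2}$. Related selection methods appear in [19, 20]. We estimate the link strengths themselves at the optimal rate, need neither assumption, and have a computational cost that does not depend on $t$.

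When every link is strong, a bounded spectrum already limits the degrees, and concave penalties or greedy methods can select the graph [14, 22]. Our recovery result also applies when arbitrarily many weak links are present.

### 2.5. Computation

Like ISEE, the procedure solves $p$ convex regression problems, which can run in parallel. The remaining steps need $O(np^2)$ operations. The procedure uses none of $K$, $t$ or $\ell$.

## 3. Theoretical properties

### 3.1. Technical conditions

The letters $c$ and $C$ denote positive constants that depend only on $M$ and $A$ and may change between occurrences. Define
$$\rho=\frac{M-1}{M+1},\qquad \ell_n=\Big\lceil\frac{\log n}{\log(1/\rho)}\Big\rceil,\qquad T=\max_{j\ne k}t_{jk}(\ell_n).$$

**Condition 1.** The spectrum of $\Omega$ lies in $[M^{-1},M]$ for a constant $M>1$. The constant $A$ is sufficiently large in terms of $M$, and $\lambda\le c_0$ for a sufficiently small constant $c_0$.

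**Condition 2.** $(T+1)\lambda\le c_1$ for a sufficiently small constant $c_1$.

**Proposition 1.**

a) *Every graph satisfies $t_{jk}(\ell)\le t_{jk}(\infty)\le\min(d_j,d_k)$.*

b) *The number $t_{jk}(\infty)$ is the largest number of internally disjoint indirect paths from $j$ to $k$. In particular, $T\le1$ for forests and $T\le2$ for outerplanar graphs.*

c) *If links are drawn independently, each with probability at most $D/p$ where $D\ge1$, then $T\le2$ with probability at least $1-(8D)^{3\ell_n+1}/p$.*

Condition 1 places no restriction on the graph. By part a), Condition 2 follows from the assumption $K^{1+\alpha}\lambda=o(1)$ of [9]. Parts b) and c) show that it is much weaker.

### 3.2. Main results

Put $\eta_j=\sum_{i=1}^p\min(\lambda^2,\omega_{ij}^2)$. Then
$$\eta_j\le\min\{M^2,(d_j+1)\lambda^2\}.\tag{4}$$
For $j\ne k$, with the convention $\rho^\infty=0$, define
$$\beta_{jk}=\min_{1\le\ell\le\infty}\big[\{t_{jk}(\ell)+1\}\lambda^2+(\eta_j+\eta_k)\rho^\ell\big].\tag{5}$$

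**Theorem 1.** *Under Condition 1, with probability at least $1-Ce^{-L}$, simultaneously for all $j\ne k$,*
$$|\widehat\omega_{jk}-\omega_{jk}|\le C(\lambda+\beta_{jk}),\qquad|\widehat\omega_{jj}-\omega_{jj}|\le C(\lambda+\eta_j).$$
*In particular,*
$$\|\widehat\Omega-\Omega\|_{\rm off}\le C(\lambda+T\lambda^2).\tag{6}$$

On $\mathcal G(M,K)$, Theorem 1 gives $\|\widehat\Omega-\Omega\|_\infty\le C(\lambda+K\lambda^2)$. It therefore contains the rates of [9] and [17].

For an example of the gain, join two hubs by a link, and give each hub $K$ leaves with weights a small multiple of $K^{-1/2}$. When $K\ge n$, the bound $\lambda+K\lambda^2$ does not even give consistency for the link between the hubs, while (6) gives the rate $\lambda$. The theorem is also specific to each pair: a highly connected part of the graph does not affect the bound for a pair with a small separator.

**Theorem 2.** *Under Conditions 1 and 2, the following hold simultaneously with probability at least $1-Ce^{-L}$.*

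a) *(Estimation) $|\widehat\omega_{jk}-\omega_{jk}|\le3\widehat\sigma_{jk}(L/m)^{1/2}\le C\lambda$ for all $j\ne k$.*

b) *(Screening without false links) $\widehat E\subset E$, and $\widehat E$ contains every link with $|\omega_{jk}|\ge C\lambda$.*

c) *(Graph recovery) If every link has $|\omega_{jk}|\ge C\lambda$, then $\widehat E=E$.*

Compared with Theorem 2 of [9], the degree bound is replaced by Condition 2 and the cone condition is removed. The threshold that gives exact recovery is also computed from the data.

### 3.3. Optimality

Let $\mathcal C(M,K,t,\ell)$ be the set of matrices in $\mathcal G(M,K)$ with $t_{jk}(\ell)\le t$ for all $j\ne k$. Taking $t=K$ gives back $\mathcal G(M,K)$, and taking $K=p-1$ removes the degree bound. Define
$$R_{\rm off}=\lambda+\min(1,t\lambda^2)+\min(1,K\lambda^2)\rho^\ell,\qquad R_{\rm diag}=\lambda+\min(1,K\lambda^2).$$

**Theorem 3.** *Let $M$, $A$ and $\lambda$ be as in Condition 1, with $p\ge n^3$ and $L=\log p$. Let $2\le t\le K$ and $1\le\ell\le\infty$. For every $\Omega\in\mathcal C(M,K,t,\ell)$, with probability at least $1-C/p$,*
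$$\|\widehat\Omega-\Omega\|_{\rm off}\le CR_{\rm off},\qquad\max_j|\widehat\omega_{jj}-\omega_{jj}|\le CR_{\rm diag}.$$
*Conversely, with the infimum taken over all estimators,*
$$\inf_{\widetilde\Omega}\ \sup_{\Omega\in\mathcal C(M,K,t,\ell)}P\big(\|\widetilde\Omega-\Omega\|_{\rm off}\ge cR_{\rm off}\big)\ge\frac14,$$
*and the same lower bound holds for the diagonal with $R_{\rm diag}$.*

Thus every term of $R_{\rm off}$ is necessary, including the exact base $\rho$. The diagonal behaves differently: its rate is set by the degree however small the connectivity is.

The next result identifies the only obstruction to a logarithmic sample size. Let $H(s,h)$ be the graph formed by two nodes joined by $s$ internally disjoint paths, each with $h$ interior nodes.

**Theorem 4.** *Fix $M>1$, and let $\mathcal F$ be a family of finite graphs closed under isomorphism and taking subgraphs. Consider the $p\times p$ precision matrices with spectrum in $[M^{-1},M]$ whose graphs belong to $\mathcal F$.*

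a) *Suppose that for every $h\ge1$ some $H(s,h)$ lies outside $\mathcal F$. Take $L=\log\max(p,n)$ and $A$ as in Condition 1. Then for every $\epsilon>0$ there is $C'=C'(\epsilon,\mathcal F,M,A)$ such that, if $n\ge C'\log p$, each of these matrices satisfies $P(\|\widehat\Omega-\Omega\|_{\rm off}>\epsilon)\le\epsilon$.*

b) *Otherwise there are $\epsilon,c'>0$, depending only on $\mathcal F$ and $M$, with the following property. If $n\le c'p^{1/2}$, every estimator satisfies $P(\|\widetilde\Omega-\Omega\|_{\rm off}\ge\epsilon)\ge1/4$ for one of these matrices.*

For instance, $O(\log p)$ observations suffice for outerplanar graphs, whereas planar graphs need at least order $p^{1/2}$.

## 4. Applications

### 4.1. Confidence intervals for a link between hubs

Theorem 2a) gives simultaneous intervals. For a single pair, a normal approximation is available under a condition on that pair alone.

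**Corollary 1.** *Under Condition 1, for every $j\ne k$,*
$$\sup_y\Big|P\Big(\frac{m^{1/2}(\widehat\omega_{jk}-\omega_{jk})}{\widehat\sigma_{jk}}\le y\Big)-\Phi(y)\Big|\le Cn^{1/2}\beta_{jk}\le C\,\frac{\{t_{jk}(\ell_n)+1\}L}{n^{1/2}},$$
*where $\Phi$ is the standard normal distribution function.*

Intervals of length $O(n^{-1/2})$ are therefore asymptotically valid when $\{t_{jk}(\ell_n)+1\}L=o(n^{1/2})$. The corresponding requirement in [12, 17] is $K\log p=o(n^{1/2})$.

### 4.2. Random networks with degree above the sample size

Let $\log p\asymp n^\gamma$ with $0<\gamma<1$, and take $L=\log p$. Draw an Erdős–Rényi graph with link probability $D/p$, where $1\le D\le\exp(cn^\gamma/\log n)$ and $c$ is small. This range includes every fixed power of $n$. By Proposition 1c), $T\le2$ with probability at least $1-p^{-1/2}$ for large $n$.

On that event, Theorem 2 holds for every precision matrix supported on the graph with spectrum in $[M^{-1},M]$. The weights may be chosen adversarially after the graph is drawn.

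## 5. Discussions

The degree of a node determines how well its conditional variance can be estimated, while local connectivity controls the estimation of its links. Theorem 3 shows that the improvement for the links cannot extend to the diagonal.

Our procedure has two practical drawbacks relative to the scaled Lasso implementation in [9]. Its penalty requires an upper bound on $M$, and sample splitting inflates the variance by a constant factor. We have not studied its numerical performance. Theorem 3 is sharp over classes of graphs, and we do not know the optimal rate for each individual graph up to relabeling.

## Appendix A. Proofs of main results

The proofs use Lemmas 1–3, which are stated and proved in Appendix B.

### A.1. Proof of Theorem 1

Condition on the first two subsamples, and suppose that the event of Lemma 1 occurs. Put $\Psi=\Theta^T\Sigma\Theta$. By (1),
$$\widehat\omega_{jk}-\omega_{jk}=-(\widehat\Psi_{jk}-\Psi_{jk})-(g^j)^T\Omega g^k.\tag{7}$$

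*Part 1: the stochastic term.* The entry $\widehat\Psi_{jk}$ is an average of $m$ independent products of jointly normal variables. Each product has variance $\sigma_{jk}^2=\Psi_{jj}\Psi_{kk}+\Psi_{jk}^2$. Since $c\le\|\theta^j\|\le C$ by Lemma 1, we have $c\le\sigma_{jk}\le C$, and the products are uniformly subexponential. Bernstein's inequality [3, Theorem 2.10] at level $e^{-3L}$ and a union bound give, with probability at least $1-2e^{-L}$,
$$|\widehat\Psi_{jk}-\Psi_{jk}|\le\sigma_{jk}(6L/m)^{1/2}+C\lambda^2\quad\text{for all }j,k.\tag{8}$$

Lemma 2a) gives $(g^j)^T\Omega g^j\le C\eta_j$, which proves the diagonal bound. It remains to show that
$$|(g^j)^T\Omega g^k|\le C\beta_{jk}\qquad(j\ne k).\tag{9}$$
The term $\ell=1$ in (5) follows from Lemma 2a) and the Cauchy–Schwarz inequality. The term $\ell=\infty$ is a limit of the finite ones, because $t_{jk}(\ell)$ is constant for $\ell\ge p$. We therefore fix $2\le\ell<\infty$, and write $g=g^j$ and $f=g^k$.

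*Part 2: cutting the graph.* Let $Z$ consist of $j$, $k$ and a set that attains $t_{jk}(\ell)$. For $i\notin Z$, let $D_j(i)$ be the length of a shortest path from $j$ to $i$ that meets $Z$ only at $j$, or infinity if there is none. Define $D_k(i)$ in the same way. Then
$$D_j(i)+D_k(i)\ge\ell+1\qquad(i\notin Z),$$
since otherwise the two paths would contain an indirect path from $j$ to $k$ of length at most $\ell$ that avoids the separator.

Put $r=\lfloor\ell/2\rfloor\ge1$ and define
$$U=\{i\notin Z:D_j(i)\le r\},\qquad V=\{i\notin Z:D_j(i)>r\},$$
$$U^+=Z\cup\{i\notin Z:D_k(i)\ge r\},\qquad V^+=Z\cup\{i\notin Z:D_j(i)\ge r\}.$$
The sets $U,V,Z$ partition the nodes. We have $D_j\ge r+1$ on $V$ and $D_k\ge r+1$ on $U$. Consequently:

- $V$ contains no neighbor of $j$, and $V^+$ contains $V$, all neighbors of $V$, and $Z$;
- $U$ contains no neighbor of $k$, and $U^+$ contains $U$, all neighbors of $U$, and $Z$.

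Let $\Delta=\|g_{V^+}\|^2+\|f_{U^+}\|^2$. Lemma 2 and the bounds $\|g\|_\infty,\|f\|_\infty\le C\lambda$ give
$$\Delta\le C\{|Z|\lambda^2+(\eta_j+\eta_k)\rho^{2r}\}\le C\big[\{t_{jk}(\ell)+1\}\lambda^2+(\eta_j+\eta_k)\rho^\ell\big].\tag{10}$$

*Part 3: the bias.* We use the identity
$$g^T\Omega f=g^T\Omega f_V+g_U^T\Omega f-g_U^T\Omega f_V+g_{U^c}^T\Omega f_{V^c}.\tag{11}$$
Because $\Omega g=\theta^j-\Omega e_j$ and $V$ contains neither $j$ nor a neighbor of $j$, we have $(\Omega g)_V=\theta^j_V$. The sign inequality in (12) then gives
$$c\lambda\|\theta^j_V\|_1\le-g_V^T\Omega g=-g_V^T\Omega g_{V^+}\le M\Delta.$$
Hence
$$|g^T\Omega f_V|\le\|\theta^j_V\|_1\|f\|_\infty\le C\Delta.$$
The same argument with $k$ and $U$ gives $|g_U^T\Omega f|\le C\Delta$.

Only links between $U$ and $V$ contribute to $g_U^T\Omega f_V$. This term therefore equals $g_{U\cap V^+}^T\Omega f_{V\cap U^+}$, which is at most $M\Delta$ in absolute value. The last term of (11) obeys the same bound, since $U^c\subset V^+$ and $V^c\subset U^+$.

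Together with (10), this proves (9). Finally, (6) follows by taking $\ell=\ell_n$, because $\eta_j\le M^2$ and $\rho^{\ell_n}\le n^{-1}\le\lambda^2$. ∎

### A.2. Proof of Theorem 2

On the event used in A.1, (8) gives $|\widehat\sigma_{jk}/\sigma_{jk}-1|\le C\lambda$. By (7)–(9),
$$|\widehat\omega_{jk}-\omega_{jk}|\le\sqrt6\,\sigma_{jk}(L/m)^{1/2}+C(T+1)\lambda^2.$$
The last term is at most $Cc_1\lambda$. Since $\sqrt6<3$ and $c\le\sigma_{jk}\le C$, part a) follows when $c_1$ is small enough.

By part a), no pair with $\omega_{jk}=0$ is selected, and every pair with $|\omega_{jk}|>6\widehat\sigma_{jk}(L/m)^{1/2}$ is selected. This proves b) and c). ∎

### A.3. Proof of Theorem 3

The upper bounds follow from Theorem 1 and (4), on evaluating (5) at the given $\ell$ and at $\ell=1$.

For the lower bounds we use Lemma 3. Suppose that every $\Omega_S$ with $|S|=s$ is at distance at least $\delta$ from $\Omega_\emptyset$ in the loss under consideration. Any estimator defines a test that rejects $\Omega_\emptyset$ when the estimate is at distance at least $\delta/2$ from it. By Lemma 3b), the two error probabilities of this test against the mixture sum to at least $1/2$. The estimator thus has error at least $\delta/2$, with probability at least $1/4$, under one of these matrices.

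Take $\varepsilon^2=\min(c_2,1/192)\lambda^2$ and $s_0=\lfloor\lambda^{-2}\rfloor\le n$. For $s\le s_0$ and $h\le\ell_n$, we have $s\varepsilon^2\le c_2$ and
$$s^2e^{32n\varepsilon^2}\le p^{2/3}p^{1/6}\le N/2.$$
The last step holds because $N\ge cp/\log p$ and $p$ is large when $c_0$ is small. Lemma 3 therefore applies to each of the following choices.

| $h$ | $\zeta$ | $s$ | Loss | Distance at least |
|---|---|---|---|---|
| $1$ | $0$ | $1$ | off-diagonal | $\varepsilon$ |
| $1$ | $1$ | $\min(t,s_0)$ | off-diagonal | $c\min(1,t\lambda^2)$ |
| $\ell$, if $\ell\le\ell_n$ | $1$ | $\min(K,s_0)$ | off-diagonal | $c\min(1,K\lambda^2)\rho^\ell$ |
| $1$ | $0$ | $\min(K,s_0)$ | diagonal | $c\min(1,K\lambda^2)$ |

All of these matrices belong to $\mathcal C(M,K,t,\ell)$. Nodes 1 and 2 have degree at most $s\le K$, and all other nodes have degree at most two. By Proposition 1a), only the pair $(1,2)$ needs checking. In the second row, $t_{12}(\ell)\le s\le t$. In the other rows, no indirect path of length at most $\ell$ joins nodes 1 and 2.

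If $\ell>\ell_n$, the third term of $R_{\rm off}$ is at most $\lambda$. The first three rows thus prove the off-diagonal bound.

It remains to obtain the term $\lambda$ for the diagonal. Let $\mu=(M+M^{-1})/2$. Compare the covariance matrix $\mu^{-1}I$ with the uniform mixture over $\mu^{-1}(I+\tfrac12\lambda e_ie_i^T)$, $1\le i\le p$. The corresponding precision matrices lie in the class when $c_0$ is small, and their diagonal distance from $\mu I$ is at least $c\lambda$. Under the null, the $p$ likelihood ratios are independent, each with second moment $(1-\lambda^2/4)^{-n/2}\le p^{1/4}$. The $\chi^2$ divergence of the mixture is at most $p^{-3/4}$, and the same testing argument applies. ∎

### A.4. Proof of Theorem 4

For a), choose $s_h$ with $H(s_h,h)\notin\mathcal F$. Given $G\in\mathcal F$, a pair $j\ne k$ and a finite $\ell$, take a maximal collection of internally disjoint indirect paths from $j$ to $k$ of length at most $\ell$. It contains fewer than $s_h$ paths with $h$ interior nodes. By maximality, its interior nodes form a separator, so $t_{jk}(\ell)\le\sum_{h<\ell}hs_h$. Theorem 1 gives, with probability at least $1-C/n$,
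$$\|\widehat\Omega-\Omega\|_{\rm off}\le C\Big(\lambda+\lambda^2\sum_{h<\ell}hs_h+\rho^\ell\Big).$$
Choose $\ell$ large first, and then $C'$ large.

For b), there is an $h$ such that $H(s,h)\in\mathcal F$ for all $s$. Apply Lemma 3 with this $h$, $\zeta=1$, $s=n$ and $\varepsilon^2=c_2/n$. Its hypotheses hold once $N\ge2en^2$, which follows from $n\le c'p^{1/2}$. Each graph in the construction is isomorphic to a subgraph of $H(s',h)$ for large $s'$, and so belongs to $\mathcal F$. The $(1,2)$ entries differ by at least $cc_2\rho^h$. The testing argument of A.3 completes the proof. ∎

### A.5. Proof of Corollary 1

Condition on the first two subsamples, in the event of Lemma 1. By the Berry–Esseen theorem, $m^{1/2}(\Psi_{jk}-\widehat\Psi_{jk})/\sigma_{jk}$ is within $Cn^{-1/2}$ of $N(0,1)$ in Kolmogorov distance. By (7) and (9), the bias shifts this variable by at most $Cn^{1/2}\beta_{jk}$.

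Replacing $\sigma_{jk}$ by $\widehat\sigma_{jk}$ rescales the statistic by $1+O(\lambda)$ outside an event of probability $2e^{-L}$. The total distance is thus at most $C(n^{-1/2}+n^{1/2}\beta_{jk}+\lambda+e^{-L})$. Since $n^{1/2}\beta_{jk}\ge Ln^{-1/2}$, the second term dominates. Taking $\ell=\ell_n$ in (5) gives the last inequality. ∎

## Appendix B. Proofs of technical results

### B.1. Lemma 1 and its proof

This lemma transfers the Lasso optimality conditions from the sample covariance to the population covariance, coordinate by coordinate and without sparsity of $\Omega$. The use of Gaussian integration by parts, with the resulting degrees-of-freedom factor, follows an idea of Bellec and Zhang [2].

**Lemma 1.** *Under Condition 1, with probability at least $1-Ce^{-L}$, for all $j$ and all $i\ne j$,*
$$c\le\|\theta^j\|\le C,\qquad\|g^j\|_\infty\le C\lambda,\qquad g^j_i\theta^j_i\le-c\lambda|\theta^j_i|.\tag{12}$$

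*Proof.* Write $X=X^{(1)}$, with columns $X_i$ and column submatrices $X_S$. Put $\tau=A\lambda$, $\phi=4M$ and $s=\lfloor m/(200L)\rfloor\ge1$. In Steps 1–3, the constants depend on $M$ but not on $A$.

*Step 1: the fitted model is sparse.* Let $\mathcal A$ be the set of matrices $X$ such that
$$\phi^{-1}\|v\|^2\le m^{-1}\|Xv\|^2\le\phi\|v\|^2$$
for every $v$ with at most $2s+1$ nonzero entries. The singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$ [6, Theorem II.13]. Taking $y=\sqrt m/4$ and a union bound over at most $e^{3sL}$ supports gives $P(\mathcal A^c)\le2e^{-m/64}$.

Fix $j$ and $X\in\mathcal A$. Let $b$ minimize (2), and put $z=Xb$. Comparison with $e_j$ gives $\|z\|^2\le m\phi$. The optimality conditions are
$$|X_i^Tz/m|\le\tau,\qquad b_iX_i^Tz/m=-\tau|b_i|\qquad(i\ne j).\tag{13}$$
If $b$ were nonzero on a set $S\not\ni j$ of size $s$, then $s\tau^2=\|X_S^Tz/m\|^2\le\phi^2$. This is impossible when $A>160M$, because $s\lambda^2\ge1/1600$. Thus $b$ has at most $s$ nonzero entries, and $1\le\|b\|\le\phi$.

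*Step 2: stability.* Let $b$ and $b'$ be minimizers for $X,X'\in\mathcal A$, and put $a=b-b'$. Since $a_j=0$, (13) implies $a^T(X^TXb-X'^TX'b')\le0$. Hence
$$\|Xa\|^2\le a^T(X'-X)^TX'b'+(Xa)^T(X'-X)b'\le C\sqrt m\,\|a\|\,\|X-X'\|_F.$$
The vector $a$ has at most $2s$ nonzero entries, so $\|a\|\le Cm^{-1/2}\|X-X'\|_F$. On $\mathcal A$, the minimizer is therefore unique, $b$ is $Cm^{-1/2}$-Lipschitz, and $z$ is $C$-Lipschitz.

Extend $b$ and $z$ separately to all matrices by Kirszbraun's theorem, and project the extensions onto the balls of radii $\phi$ and $(m\phi)^{1/2}$. This preserves the Lipschitz constants and the values on $\mathcal A$. Using the extensions, define
$$u=\Sigma b,\qquad v=X^Tz/m.$$

*Step 3: comparing $u$ and $v$.* Let $x_l$ be the $l$th row of $X$. Gaussian integration by parts gives
$$\mathbb Ev=m^{-1}\Sigma\,\mathbb Ew,\qquad w=\sum_{l=1}^m\nabla_{x_l}z_l,$$
and $\|w\|\le Cm$ almost everywhere.

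Partition $\mathcal A$ according to the active set $S=\{i\ne j:b_i\ne0\}$ and the signs of $b$. On each piece, (13) expresses $z$ as a smooth function of $X$. Two locally Lipschitz functions have the same derivative almost everywhere on a set where they agree. Differentiating (13) in a direction $Y$ therefore gives, almost everywhere on that piece,
$$\dot z=(I-P_S)Yb-X_S(X_S^TX_S)^{-1}Y_S^Tz,$$
where $P_S$ projects onto the column space of $X_S$. Taking $Y=e_le_i^T$ and summing the $l$th coordinates over $l$ yields
$$w=(m-|S|)b-(X_S^TX_S)^{-1}X_S^Tz.$$
The last vector is padded with zeros outside $S$ and has norm at most $\phi$.

Let $\widehat\gamma=1-|S|/m$ on $\mathcal A$ and $\widehat\gamma=1$ elsewhere, and put $\gamma=\mathbb E\widehat\gamma\in[1/2,1]$. We have shown that
$$\|\mathbb Ev-\mathbb E(\widehat\gamma u)\|\le C/m+CP(\mathcal A^c).$$
Each $u_i$ is $Cm^{-1/2}$-Lipschitz, so
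$$|\mathbb E(\widehat\gamma u_i)-\gamma\,\mathbb Eu_i|\le\mathbb E|u_i-\mathbb Eu_i|\le Cm^{-1/2}.$$

Define $\widetilde v_i$ as $v_i$ with $X_i$ replaced by its projection onto the ball of radius $(m\phi)^{1/2}$. Then $\widetilde v_i$ is $Cm^{-1/2}$-Lipschitz, equals $v_i$ on $\mathcal A$, and satisfies $|\mathbb E\widetilde v_i-\mathbb Ev_i|\le CP(\mathcal A^c)^{1/2}$. Thus $\widetilde v_i-\gamma u_i$ has Lipschitz constant and absolute mean at most $Cm^{-1/2}$.

Gaussian concentration [3, Theorem 5.6] and a union bound over $i$ and $j$ now show that, with probability at least $1-Ce^{-L}$, we have $X\in\mathcal A$ and, for every $j$,
$$\|v-\gamma u\|_\infty\le C_1\lambda.\tag{14}$$
Here $C_1$ depends only on $M$.

*Step 4: scaling.* Take $A\ge2C_1$. By (13) and (14),
$$|u_i|\le3\tau,\qquad u_ib_i\le-\tfrac12\tau|b_i|\qquad(i\ne j).$$
It follows that $u_j\ge b^Tu=b^T\Sigma b\ge M^{-1}$. Also $u_j\le M\phi$.

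The second subsample is independent of $b$. By Bernstein's inequality, $\widehat u_j=(\widehat\Sigma^{(2)}b)_j$ satisfies $|\widehat u_j-u_j|\le C\lambda$ for all $j$, with probability at least $1-2e^{-L}$. For small $c_0$ this gives $c\le\widehat u_j\le C$. Since $\theta^j=b/\widehat u_j$ and $g^j=u/\widehat u_j-e_j$, (12) follows. ∎

### B.2. Lemma 2 and its proof

Part b) is a nonlinear counterpart of the decay bound of Demko, Moss and Smith [7], and it uses their polynomial approximation argument. Related locality results for graph-structured optimization appear in [18]. From now on, put
$$\mu=(M+M^{-1})/2,\qquad\nu=(M-M^{-1})/4.$$
Then $[\mu-2\nu,\mu+2\nu]=[M^{-1},M]$ and $\rho+\rho^{-1}=\mu/\nu$.

**Lemma 2.** *Assume Condition 1 and (12), and write $g=g^j$.*

a) *$\|g\|^2\le C\eta_j$.*

b) *Let $Z$ be any set of nodes containing $j$, and define $D_j$ as in A.1. For every integer $r\ge1$,*
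$$\|g_{\{i\notin Z:\,D_j(i)\ge r\}}\|\le C(\rho^r\|g\|+\|g_Z\|).$$

*Proof.* For a), let $S=\{i:|\omega_{ij}|\ge\lambda\}$, which contains $j$ when $c_0\le M^{-1}$. Recall that $\Omega g=\theta^j-\Omega e_j$, and that $g_i\theta^j_i\le0$ outside $S$. Therefore
$$M^{-1}\|g\|^2\le g^T\Omega g\le g_S^T\Omega g-g_{S^c}^T\Omega e_j\le\big\{C\lambda|S|^{1/2}+\|(\Omega e_j)_{S^c}\|\big\}\|g\|\le C\eta_j^{1/2}\|g\|.$$

For b), the case $r=1$ is immediate, so let $r\ge2$. Split the complement of $Z$ into the layers $W_q=\{D_j=q\}$ for $1\le q<r$ and $W_r=\{D_j\ge r\}$. No link joins two layers whose indices differ by more than one.

Put $y_q=\|g_{W_q}\|$ and $\mathcal I=\{q:2\le q\le r,\ y_q>0\}$. We may assume that $r\in\mathcal I$. For $q\in\mathcal I$, let $\xi_q=g_{W_q}/y_q$. These vectors are orthonormal, so
$$B=(\xi_q^T\Omega\xi_{q'})_{q,q'\in\mathcal I}$$
has spectrum in $[M^{-1},M]$. Moreover, $B_{qq'}=0$ when $|q-q'|>1$.

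For $q\ge2$, the layer $W_q$ contains no neighbor of $j$. Hence (12) gives $\xi_q^T\Omega g\le0$ for $q\in\mathcal I$. With $y=(y_q)_{q\in\mathcal I}$, this says coordinatewise that
$$By\le a+a',\qquad a_q=-\xi_q^T\Omega g_{W_1},\quad a'_q=-\xi_q^T\Omega g_Z.$$
Here $a_q=0$ unless $q=2$, $\|a\|\le M\|g\|$, and $\|a'\|\le M\|g_Z\|$.

Let $\bar B$ have the same diagonal as $B$ and off-diagonal entries $-|B_{qq'}|$. Because $B$ is tridiagonal, $\bar B$ is conjugate to $B$ by a diagonal matrix of signs, and so has the same spectrum. Its inverse $M^{-1}\sum_{i\ge0}(I-\bar B/M)^i$ has nonnegative entries. Since $y\ge0$, we have $\bar By\le By$, and thus $y\le\bar B^{-1}(a+a')$. In particular,
$$y_r\le M\|g\|\,(\bar B^{-1})_{r2}+M^2\|g_Z\|,$$
where the first term is absent if $2\notin\mathcal I$.

Let $\mathsf T_i$ be the Chebyshev polynomials. The Poisson kernel identity gives
$$\frac1x=1+2\sum_{i\ge1}(-\rho)^i\,\mathsf T_i\Big(\frac{x-\mu}{2\nu}\Big),\qquad x\in[M^{-1},M].$$
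Apply this to $\bar B$. Each Chebyshev factor has spectral norm at most one, and those of degree less than $r-2$ have a zero $(r,2)$ entry. Hence $(\bar B^{-1})_{r2}\le2\rho^{r-2}/(1-\rho)$, which proves b). ∎

### B.3. Lemma 3 and its proof

We adapt the mixture construction of [17], replacing each hidden common neighbor by a hidden path.

Fix integers $h,s\ge1$, a number $\varepsilon>0$ and $\zeta\in\{0,1\}$, and let $N=\lfloor(p-2)/h\rfloor$. Let $J$ be the $h\times h$ tridiagonal matrix with diagonal entries $\mu$ and adjacent entries $\nu$. Put $F=(e_1,\zeta e_h)\in\mathbb R^{h\times2}$ and $Q=F^TJ^{-1}F$.

Split $x\in\mathbb R^p$ into its first two coordinates $u$, blocks $w_1,\dots,w_N\in\mathbb R^h$, and a remainder $w_0$. For $S\subset\{1,\dots,N\}$ of size $0$ or $s$, put $\bar w_i=w_i+\varepsilon1_{\{i\in S\}}J^{-1}Fu$, and define the symmetric matrix $\Omega_S$ by
$$x^T\Omega_Sx=u^T(\mu I-s\varepsilon^2Q)u+\sum_{i=1}^N\bar w_i^TJ\bar w_i+\mu\|w_0\|^2.$$

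Each block $w_i$ forms a path. When $|S|=s$, the paths indexed by $S$ are attached with weight $\varepsilon$ to node 1 at one end and, if $\zeta=1$, to node 2 at the other. The leading $2\times2$ block is then $\mu I$. When $S=\emptyset$, no path is attached and that block is $\mu I-s\varepsilon^2Q$.

**Lemma 3.** *There is $c_2=c_2(M)\in(0,1/32]$ such that the following hold whenever $s\varepsilon^2\le c_2$ and $s^2e^{32n\varepsilon^2}\le N/2$.*

a) *Every $\Omega_S$ has spectrum in $[M^{-1},M]$.*

b) *The law of the sample under $\Omega_\emptyset$ is within total variation distance $1/2$ of the uniform mixture of its laws under $\Omega_S$, $|S|=s$.*

c) *For $|S|=s$, the leading $2\times2$ block of $\Omega_S-\Omega_\emptyset$ is $s\varepsilon^2Q$. Here $Q_{11}\ge M^{-1}$, and $|Q_{12}|\ge c\rho^h$ if $\zeta=1$.*

*Proof.* For $v\in\mathbb R^h$,
$$|v^T(J-\mu I)v|\le2\nu\|v\|^2-\nu v_1^2-\nu v_h^2,\qquad2\varepsilon|v^TFu|\le\nu v_1^2+\nu v_h^2+\varepsilon^2\|u\|^2/\nu.$$
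The first inequality places the spectrum of $J$ in $[M^{-1},M]$, so $\|Q\|\le2M$ and $Q_{11}\ge M^{-1}$. Summing over the blocks gives
$$|x^T(\Omega_S-\mu I)x|\le2\nu\sum_{i=1}^N\|w_i\|^2+s\varepsilon^2(2M+\nu^{-1})\|u\|^2\le2\nu\|x\|^2$$
when $c_2$ is small. This proves a).

For b), the law of $u$ does not depend on $S$, and its covariance is at most $(4/M)I$. Given $u$, the blocks are independent with covariance $J^{-1}$, and those in $S$ have mean $-\varepsilon J^{-1}Fu$. Let $\Lambda_S$ be the likelihood ratio with respect to $\Omega_\emptyset$, and put $o=|S\cap S'|$. Conditioning on the observations $u^{(1)},\dots,u^{(n)}$ gives
$$\mathbb E_\emptyset\Lambda_S\Lambda_{S'}=\mathbb E\exp\Big(o\varepsilon^2\sum_{l=1}^n(u^{(l)})^TQu^{(l)}\Big)\le(1-16o\varepsilon^2)^{-n}\le e^{32n\varepsilon^2o}.$$

For independent uniform $S$ and $S'$, the overlap $o$ is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $s$ and $s/N$ [11, Theorem 4]. The $\chi^2$ divergence of the mixture is therefore at most
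$$\exp(s^2e^{32n\varepsilon^2}/N)-1\le e^{1/2}-1<1.$$
Total variation distance is at most half the square root of this quantity, which proves b).

For c), the recursion for tridiagonal determinants gives $\det J=\nu^h(\rho^{-h-1}-\rho^{h+1})/(\rho^{-1}-\rho)$. Hence
$$|(J^{-1})_{1h}|=\nu^{h-1}/\det J\ge\nu^{-1}(1-\rho^2)\rho^h.\qquad∎$$

### B.4. Proof of Proposition 1

The neighbors of $j$ other than $k$ meet every indirect path from $j$ to $k$. This and symmetry prove a).

Part b) is Menger's theorem, applied after deleting the link $\{j,k\}$ if it is present. Two internally disjoint paths would form a cycle. Three internally disjoint indirect paths would form a subdivision of the complete bipartite graph $K_{2,3}$, which no outerplanar graph contains.

For c), a connected graph with no more edges than nodes has at most one cycle, and so at most two paths between any given pair. If $T>2$, some pair is joined by three distinct paths of length at most $\ell_n$. Their union has $v\le3\ell_n$ nodes and at least $v+1$ edges. The probability that such a subgraph exists is at most
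$$\sum_{v\le3\ell_n}\binom pv\binom{\binom v2}{v+1}\Big(\frac Dp\Big)^{v+1}\le\frac1p\sum_{v\le3\ell_n}v(4D)^{v+1}\le\frac{(8D)^{3\ell_n+1}}p.\qquad∎$$

## References

[1] Anandkumar, A., Tan, V. Y. F., Huang, F. and Willsky, A. S. (2012). High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *J. Mach. Learn. Res.* **13**.

[2] Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* **28**.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[4] Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* **50**.

[5] Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**.

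[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*. North-Holland.

[7] Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**.

[8] Dempster, A. P. (1972). Covariance selection. *Biometrics* **28**.

[9] Fan, Y. and Lv, J. (2016). Innovated scalable efficient estimation in ultra-large Gaussian graphical models. *Ann. Statist.* **44**. arXiv:1605.03313.

[10] Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9**.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

[12] Janková, J. and van de Geer, S. (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* **26**.

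[13] Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* **46**.

[14] Johnson, C. C., Jalali, A. and Ravikumar, P. (2012). High-dimensional sparse inverse covariance estimation using greedy methods. *AISTATS*.

[15] Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

[16] Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* **34**.

[17] Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**.

[18] Shin, S., Anitescu, M. and Zavala, V. M. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* **32**.

[19] Soh, D. W. and Tatikonda, S. (2019). Learning unfaithful $K$-separable Gaussian graphical models. *J. Mach. Learn. Res.* **20**.

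[20] Wu, R., Srikant, R. and Ni, J. (2013). Learning loosely connected Markov random fields. *Stoch. Syst.* **3**.

[21] Xiong, W., Chen, Y., Long, M. and Li, Q. (2026). Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550.

[22] Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**.
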